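# Sign, Order and Arithmetic: Classifying Finite Reward Sets in Undiscounted Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alexander and Pedersen asked whether reinforcement learning (RL) frameworks with different sets of permitted rewards are equivalent. We answer this for their four undiscounted frameworks, for all finite real reward sets containing 0 and a nonzero number, assuming at least two actions and two observations. We compare frameworks by their transformations, with the added requirement that every destination agent be a transformed agent. If environments are stochastic, only the signs of the rewards matter, and there are three equivalence classes. If agents and environments are deterministic, there are exactly six. If agents are stochastic and environments are deterministic, there are continuum many: rewards $S$ can replace rewards $T$ iff a positive multiple of $T$ lies in the additive monoid generated by $S$. In that case $\{0,1,\sqrt2\}$ is equivalent to $\{0,1,1+\sqrt2\}$ but not to $\{0,1,2+\sqrt2\}$. Whenever our criteria fail, every transformation misses all but countably many of the agents that play a fixed action sequence.

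## 1 Introduction

*Does it matter what currency an agent is paid in?* Anyone who formalizes reinforcement learning (RL) has to choose which numbers may occur as rewards. Alexander and Pedersen [5] ask whether the choices $\{0,1\}$, $\{-1,0,1\}$, $\mathbb N$, $\mathbb Q$ and $\mathbb R$ lead to equivalent frameworks. To give such questions a meaning, they introduce **transformations**, which convert agents in one direction and environments in the other while preserving rankings of agents. They then hold the rewards fixed and compare deterministic with stochastic RL, leaving the question about reward sets open.

We take up that question in the same four undiscounted frameworks. Bare existence of a transformation cannot separate reward sets, because a transformation may discard everything about an agent except its first action (Example 1). We therefore say that rewards $S$ **cover** rewards $T$ if some transformation from the $S$-framework to the $T$-framework is onto on agents.

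Let $\langle S\rangle$ be the set of finite sums of elements of $S$. Assume at least two actions and two observations, and consider finite sets containing 0 and a nonzero number. Theorem 1 gives the following classification.

| Agents | Environments | What decides whether $S$ covers $T$ | Classes |
|---|---|---|---|
| either | stochastic | which signs occur | 3 |
| deterministic | deterministic | signs, cancellation and density of sums | 6 |
| stochastic | deterministic | whether $cT\subseteq\langle S\rangle$ for some $c>0$ | $2^{\aleph_0}$ |

Thus randomness in the environment hides everything about the rewards except their signs, whereas randomness in the agent alone exposes their arithmetic. The lower bounds assume no continuity, measurability or computability of the transformation. They also need much less than surjectivity. The same methods settle the five reward sets listed above (Corollary 2).

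Earlier comparisons of RL objectives mostly vary the form of the objective. Abel et al. [1] and Subramani et al. [15] ask which orderings of a fixed set of policies a formalism can express, and the latter obtain separations by a continuity argument. Alur et al. [7] study reductions between specifications. Alexander [3] argues that real-valued rewards are themselves a limitation. That nonnegative and nonpositive total rewards behave differently has been known since Blackwell [9] and Strauch [14]. Our sign obstruction carries that asymmetry over to transformations, but the finer obstructions for deterministic environments need other arguments. The nearest analogue we know of the arithmetic criterion is in algorithmic randomness, where sets of permitted wagers are compared by scaled inclusion [10, 8].

## 2 Preliminaries

We follow [5], except that the rewards are now a parameter. Fix finite sets $\mathcal A$ of **actions** and $\mathcal O$ of **observations**, each with at least two elements. A **reward set** is a set $S\subseteq\mathbb R$ with $0\in S\neq\{0\}$. An $S$-**percept** is a pair $x=(o,s)\in\mathcal O\times S$, and its reward is $R(x)=s$. Fix a percept $z$ with reward 0. We take $0\in\mathbb N$.

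A **history** is a finite alternating sequence $x_1y_1x_2y_2\ldots$ of percepts and actions.

**Definition 1 (Agents and environments).** Let $S$ be a reward set.

1. A **stochastic agent** assigns a distribution on actions to each history ending in a percept. A **stochastic environment** assigns a distribution on percepts to each other history. These distributions are finitely supported and rational-valued. An agent or environment is **deterministic** if it uses only point masses.
2. $V^\pi_{\mu,n}$ is the expected sum of the first $n$ rewards when $\pi$ interacts with $\mu$. The environment $\mu$ is **well-behaved** if $V^\pi_\mu=\lim_nV^\pi_{\mu,n}$ exists in $\mathbb R$ for every stochastic agent $\pi$.
3. For $i,j\in\{\mathrm{det},\mathrm{rnd}\}$, the **framework** $\mathscr F^i_j(S)$ consists of the agents of type $i$, the well-behaved environments of type $j$, and $V$. Here "rnd" means stochastic. We call $\mathscr F^i_j$ its **kind**.

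**Definition 2 (Transformations [5]).** A **transformation** from a source framework to a destination framework sends each source agent $\pi$ to a destination agent $\pi^*$, and each destination environment $\mu$ to a source environment $\mu_*$, subject to two conditions.

1. (Faithfulness) $V^{\pi^*}_\mu<V^{\rho^*}_\mu$ iff $V^\pi_{\mu_*}<V^\rho_{\mu_*}$, for all $\pi,\rho,\mu$.
2. (Nontriviality) $V^{\pi^*}_\mu$ is nonconstant in $\pi$ for some $\mu$, and nonconstant in $\mu$ for some $\pi$.

Faithfulness also preserves ties, in both directions.

**Example 1.** For any kind $\mathscr F$ and any reward sets $S,T$, there is a transformation from $\mathscr F(S)$ to $\mathscr F(T)$. Fix actions $a\ne b$, and let $p$ be the probability that $\pi$ answers the first percept $z$ with $a$. Let $\pi^*$ begin with $a$ with probability $p$ and with $b$ otherwise, and then play $a$ forever. Each $V^{\pi^*}_\mu$ is an affine function of $p$. For a nonzero $s\in S$, there are deterministic source environments with values $sp$, $s(1-p)$ and $0$. One of these three serves as $\mu_*$. Nontriviality is witnessed by the environment that never pays and the one that pays a nonzero reward just when the first action is $a$.¹

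¹ The same construction gives a transformation from $\mathscr F^{\rm det}_{\rm det}$ to $\mathscr F^{\rm rnd}_{\rm rnd}$, so Theorem 3 of [5] needs an additional hypothesis. Its proof compares one agent across several environments, and Faithfulness does not preserve such comparisons. We use none of the negative results of [5].

To distinguish reward sets, then, we must ask how many destination agents a transformation accounts for. For $\omega=(\omega_1,\omega_2,\ldots)\in\mathcal A^\infty$, the **blind agent** $\omega$ plays $\omega_n$ on its $n$th turn, whatever it has seen.

**Definition 3.** A transformation is **full** if $\pi\mapsto\pi^*$ is onto. It **reaches** the blind agent $\omega$ if some $\pi$ satisfies $V^{\pi^*}_\mu=V^\omega_\mu$ for all destination environments $\mu$. For a kind $\mathscr F$, we say $S$ **covers** $T$ if there is a full transformation from $\mathscr F(S)$ to $\mathscr F(T)$. Reward sets that cover each other are **equivalent**.

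When the agent map is onto, Nontriviality is automatic, by the two environments at the end of Example 1.

**Lemma 1.** For each kind, covering is transitive, and $S$ covers $T$ whenever $T\subseteq S$.

*Proof.* Composition preserves Faithfulness and surjectivity. If $T\subseteq S$, restrict agents to $T$-histories and extend environments arbitrarily to $S$-histories. ∎

We will describe agents and environments by procedures with private memory. The next lemma justifies this. It is the usual conditioning argument of Kuhn [12], applied to RL mixtures in [6].

**Lemma 2 (Private memory).** Suppose a procedure for choosing actions (resp. percepts) has private memory, and on each turn makes a random choice with finitely many outcomes and rational probabilities. Then some agent (resp. environment) induces the same distribution on histories against every opponent. In particular, finitely many agents can be mixed with rational weights, and the value of the mixture is the weighted average of their values.

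*Proof.* Let $Q(h)\in\mathbb Q$ be the probability that the procedure produces its own entries of $h$ when fed the other entries. After $h$, choose the next entry $w$ with probability $Q(hw)/Q(h)$. If $Q(h)=0$, choose arbitrarily. The product of these ratios along a history is $Q$ of that history. ∎

## 3 Comparing reward sets using monoids

### 3.1 Introduction to reward monoids

For a reward set $S$, let $\langle S\rangle$ be the additive monoid it generates. These are the amounts an environment can pay in finitely many steps. Let
$$G_S=\langle S\rangle\cap-\langle S\rangle$$
be the amounts it can pay and later take back exactly. As a subgroup of $\mathbb R$, the group $G_S$ is trivial, infinite cyclic or dense.

**Lemma 3 (Payments).** Suppose $S\subseteq[-m,m]$. Every $g\in\langle S\rangle$ is the sum of a finite list of elements of $S$ whose partial sums have absolute value at most $|g|+m$.

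*Proof.* Reorder any list with sum $g$ as follows. If the running sum is below $g$, take a remaining positive term. Otherwise take a remaining nonpositive term. Such a term exists until the list is exhausted. The running sum stays between $\min(0,g-m)$ and $\max(0,g+m)$. ∎

To **pay** $g$ will mean to send percepts carrying such a list, fixed in advance. For $g=0$ we use the empty list.

**Lemma 4.** For a finite reward set $S$, exactly one of the following holds.

1. All nonzero elements of $S$ have the same sign, and bounded subsets of $\langle S\rangle$ are finite.
2. $\langle S\rangle$ is an infinite cyclic group.
3. $\langle S\rangle$ is dense in $\mathbb R$.

*Proof.* The case of one sign is clear, so suppose both signs occur. If all ratios of nonzero elements are rational, rescale so that $S\subseteq\mathbb Z$. For $p>0>q$ in $S$, the identity $|q|\cdot p+p\cdot q=0$ shows that $-p,-q\in\langle S\rangle$. This gives (2).

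Otherwise some $p>0>q$ in $S$ have irrational ratio. For every $N$, the numbers $nq$ with $n\geq N$ are dense modulo $p$. Hence $\mathbb Np+\mathbb Nq$ is dense in $\mathbb R$. ∎

**Definition 4.** The **profile** of $S$ is the set of those among the following properties that $S$ has.

- (P1) $S$ has a positive element.
- (P2) $S$ has a negative element.
- (P3) $G_S\neq\{0\}$.
- (P4) $\langle S\rangle$ is dense in $\mathbb R$.
- (P5) $G_S$ is dense in $\mathbb R$.

By Lemma 4, finite reward sets have exactly the six profiles in Table 1.

| Representative | P1 | P2 | P3 | P4 | P5 |
|---|:-:|:-:|:-:|:-:|:-:|
| $\{0,1\}$ | ✓ | | | | |
| $\{0,-1\}$ | | ✓ | | | |
| $\{0,\pm1\}$ | ✓ | ✓ | ✓ | | |
| $\{0,1,-\sqrt2\}$ | ✓ | ✓ | | ✓ | |
| $\{0,\pm1,\sqrt2\}$ | ✓ | ✓ | ✓ | ✓ | |
| $\{0,\pm1,\pm\sqrt2\}$ | ✓ | ✓ | ✓ | ✓ | ✓ |

*Table 1. The profiles of finite reward sets.*

### 3.2 Preservation of order by exchange of rewards

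An environment that imitates another in a different currency can keep its running total equal to an increasing function of the other's total. For this to work, every change in that function must be payable.

**Definition 5.** An **exchange map** from $T$ to $S$ is a strictly increasing function $\varphi:\langle T\rangle\to\mathbb R$, bounded on bounded sets, such that $\varphi(0)=0$ and
$$\varphi(u+t)-\varphi(u)\in\langle S\rangle\qquad\text{for all }u\in\langle T\rangle,\ t\in T.$$

**Lemma 5.** Let $S,T$ be finite reward sets. If the profile of $T$ is contained in that of $S$, then there is an exchange map from $T$ to $S$.

*Proof.* By Lemma 4, either bounded subsets of $\langle T\rangle$ are finite or $\langle T\rangle$ is dense. In both cases an increasing function on $\langle T\rangle$ is automatically bounded on bounded sets.

(Case 1: $\langle T\rangle$ is not dense.) There is an order isomorphism $\iota$, fixing 0, from $\langle T\rangle$ onto $\mathbb N$, $-\mathbb N$ or $\mathbb Z$. Choose a positive $p$ in $S$, in $-S$ or in $G_S$, respectively, and let $\varphi=p\iota$.

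(Case 2: $G_S$ is dense.) Embed the countable order $\langle T\rangle$ into $G_S$ one point at a time, starting with $0\mapsto0$.

(Case 3: neither.) Now $\langle S\rangle$ is dense and $G_T$ is not. We first enumerate the cosets of $G_T$ in $\langle T\rangle$ so that adding a reward never decreases the index.

Let $t_1,\ldots,t_k$ be the elements of $T\setminus G_T$. For a coset $C\subseteq\langle T\rangle$, consider the nonempty set
$$N_C=\Big\{n\in\mathbb N^k:\sum_in_it_i\in C\Big\}.$$
No two distinct members of $N_C$ are coordinatewise comparable. Otherwise a nonempty sum of the $t_i$ would lie in $G_T$, and then each of its summands would too. Antichains in $\mathbb N^k$ are finite by Dickson's lemma [11], so we may define $d(C)=\max_{n\in N_C}\sum_in_i$. Only finitely many cosets have any given value of $d$, and $d(C+t_i)>d(C)$. Listing the cosets as $C_0=G_T,C_1,C_2,\ldots$ in order of nondecreasing $d$ gives the desired enumeration.

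Suppose $G_T=\{0\}$, and write $C_j=\{u_j\}$. Put $\varphi(u_0)=0$. For $j\geq1$, choose
$$\varphi(u_j)\in\varphi(u_{j-1})+\langle S\rangle\tag{1}$$
so that $\varphi$ remains strictly increasing on $\{u_0,\ldots,u_j\}$. This is possible because the admissible values form a nonempty open interval and $\langle S\rangle$ is dense.

Suppose instead $G_T=g\mathbb Z$ with $g>0$. By (P3) there is a positive $g'\in G_S$. Let $u_j$ be the element of $C_j$ in $[0,g)$. Make the choices (1) in the same way, with $\varphi(u_0)=0$ and all values in $[0,g')$. Extend by $\varphi(u_j+ng)=\varphi(u_j)+ng'$ for $n\in\mathbb Z$.

In both cases $\varphi$ is strictly increasing, and $\varphi(v)-\varphi(u)\in\langle S\rangle$ whenever $u\in C_i$, $v\in C_j$ and $i\leq j$. This applies to $v=u+t$ for every $t\in T$. ∎

## 4 Concrete results

We can now state the classification.

**Theorem 1.** Let $S,T$ be finite reward sets and let $\mathscr F$ be one of the four kinds. The following are equivalent.

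**(a)** $S$ covers $T$.

**(b)** Some transformation from $\mathscr F(S)$ to $\mathscr F(T)$ reaches uncountably many blind agents.

**(c)** The condition below that corresponds to $\mathscr F$ holds.

- For $\mathscr F^{\rm det}_{\rm rnd}$ and $\mathscr F^{\rm rnd}_{\rm rnd}$: every sign that occurs in $T$ occurs in $S$.
- For $\mathscr F^{\rm det}_{\rm det}$: the profile of $T$ is contained in the profile of $S$.
- For $\mathscr F^{\rm rnd}_{\rm det}$: $cT\subseteq\langle S\rangle$ for some real $c>0$.

### 4.1 Proof of Theorem 1

Clearly (a) implies (b). We prove the positive parts, (c)⇒(a), and then the negative parts, (b)⇒(c). Both use a description of the well-behaved deterministic environments.

**Lemma 6.** Suppose 0 is isolated in $S$, and let $\nu$ be a deterministic $S$-environment. Then $\nu$ is well-behaved iff

1. each blind agent receives only finitely many nonzero rewards, and
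2. $\sup_{\omega,n}|V^\omega_{\nu,n}|<\infty$.

In that case $V^\pi_\nu=\mathbb E[V^\omega_\nu]$, where $\omega$ is the random action sequence that $\pi$ plays in $\nu$.

*Proof.* Given (1) and (2), well-behavedness and the formula follow by bounded convergence.

Conversely, let $\nu$ be well-behaved. The rewards of a blind agent tend to 0, which gives (1). For (2) we use a gliding hump argument. The numbers
$$K(\omega)=\sup_n|V^\omega_{\nu,n}|,\qquad L_n=\max_\omega|V^\omega_{\nu,n}|$$
are finite. Suppose $K$ is unbounded. By compactness of $\mathcal A^\infty$, it is unbounded on every neighbourhood of some $\omega^0$.

For $j=1,2,\ldots$, first choose a rational $w_j\in(0,2^{-j}]$ with $w_jL_{n_i}\leq2^{-j}$ for all $1\le i<j$. Then choose $n_j$, and $\omega^j$ agreeing with $\omega^0$ in its first $j$ places, such that
$$w_j\,\big|V^{\omega^j}_{\nu,n_j}\big|\geq j+1+\sum_{0\le i<j}K(\omega^i).$$
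Give mass $w_j$ to $\omega^j$ for $j\geq1$, and the remaining mass to $\omega^0$. The probability of any finite initial string of actions is either a finite sum of the $w_j$ or one minus such a sum, so it is rational. Hence some stochastic agent $\pi$ plays according to this distribution.

At time $n_j$, the sequences $\omega^i$ with $i>j$ contribute at most 1 in absolute value. Thus $|V^\pi_{\nu,n_j}|\geq j$ for all $j$, contradicting well-behavedness. ∎

#### Positive parts

Let $T$ be countable. There are at least two zero-reward percepts, so we can fix a prefix-free code assigning to each $T$-percept $x$ a nonempty word $\mathrm{code}(x)$ of zero-reward $S$-percepts.

A **block scheme** assigns to each $T$-history $hx$ ending in a percept a finite word of $S$-percepts, its **block**, which begins with $\mathrm{code}(x)$. Given an $S$-agent $\pi$, let $\pi^*$ run a private copy of $\pi$. On reaching $hx$, it feeds the block to the copy one percept at a time, lets the copy act after each, and outputs the last of these actions.

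**Lemma 7.** For any block scheme, $\pi^*$ can be defined on histories of probability zero so that $\pi\mapsto\pi^*$ maps deterministic agents onto deterministic agents and stochastic agents onto stochastic agents.

*Proof.* Fix an action $a$. For a $T$-history $h=x_1y_1\ldots x_n$, let $\bar h$ be the $S$-history made of its $n$ blocks, with $y_i$ after the $i$th block for $i<n$, and with $a$ after each non-final percept of a block. Where Lemma 2 leaves $\pi^*(h)$ free, put $\pi^*(h)=\pi(\bar h)$. If $\pi$ is deterministic, so is $\pi^*$.

Since the code is prefix-free, $\bar h$ can be parsed uniquely from left to right. So $h\mapsto\bar h$ is injective, and a history that stops inside a block is not of the form $\bar h$. Given a $T$-agent $\rho$, put $\pi(\bar h)=\rho(h)$, and let $\pi$ play $a$ on all other histories. Then $\pi^*=\rho$, and $\pi$ is deterministic if $\rho$ is. ∎

**Proposition 1 (Deterministic environments).** Let $S$ be finite, and let $T$ be countable with 0 isolated. If there is an exchange map $\varphi$ from $T$ to $S$, then $S$ covers $T$ for $\mathscr F^{\rm det}_{\rm det}$. If $cT\subseteq\langle S\rangle$ with $c>0$, then $S$ covers $T$ for both $\mathscr F^{\rm det}_{\rm det}$ and $\mathscr F^{\rm rnd}_{\rm det}$.

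*Proof.* Let the block of $hx$ be $\mathrm{code}(x)$ followed by a payment of $\varphi(u+R(x))-\varphi(u)$, where $u$ is the sum of the rewards in $h$. Given a well-behaved deterministic $\mu$, let $\mu_*$ run $\mu$ privately, send the blocks, and pass to $\mu$ the action that follows each block.

At the end of each block, the total paid by $\mu_*$ is $\varphi$ of the total paid by $\mu$. By Lemma 6, along each action sequence only finitely many blocks contain a payment, and the totals of $\mu$ are uniformly bounded. So the totals of $\mu_*$ are uniformly bounded at the ends of blocks, and by Lemma 3 also inside blocks. By Lemma 6 again, $\mu_*$ is well-behaved and
$$V^\pi_{\mu_*}=\mathbb E[\varphi(U)],$$
where $U$ is the random total reward of $\pi^*$ in $\mu$.

For deterministic $\pi$ this equals $\varphi(V^{\pi^*}_\mu)$, which gives Faithfulness. If $cT\subseteq\langle S\rangle$, use the exchange map $\varphi(u)=cu$. Then $V^\pi_{\mu_*}=cV^{\pi^*}_\mu$ for every stochastic $\pi$. Fullness follows from Lemma 7. ∎

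A stochastic environment can pay any amount of an available sign in expectation. However, the agent sees random payments and may react to them. We avoid this by paying only after the simulation has been stopped at a random time. Compensating for random truncation in this way is a standard device in unbiased estimation [13].

**Proposition 2 (Stochastic environments).** Let $T$ be countable, and suppose every sign that occurs in $T$ occurs in $S$. Then $S$ covers $T$ for $\mathscr F^{\rm det}_{\rm rnd}$ and for $\mathscr F^{\rm rnd}_{\rm rnd}$, by transformations with $V^\pi_{\mu_*}=V^{\pi^*}_\mu$.

*Proof.* Let the block of $hx$ be $\mathrm{code}(x)$. Fix one element of $S$ of each sign needed, and let $m$ bound their absolute values. For $t\in T\setminus\{0\}$, let $s(t)$ be the fixed element with the sign of $t$, and write
$$2^nt=\big(q_n(t)+f_n(t)\big)s(t),\qquad q_n(t)\in\mathbb N,\quad 0\leq f_n(t)<1.$$
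For $t=0$, let $s(t)$, $q_n(t)$ and $f_n(t)$ be 0.

Fix a well-behaved $\mu$. Only finitely many histories of each length can occur in $\mu$. So we can choose times $\tau_1<\tau_2<\cdots$ such that the first $n-1$ blocks always take fewer than $\tau_n$ steps, and such that $\ell_n=\tau_{n+1}-\tau_n$ is at least $q_n(t)$ for every possible $n$th reward $t$ of $\mu$.

In round $n$, the environment $\mu_*$ draws the next percept $x_n$ from a private copy of $\mu$ and tosses a fair coin. On heads, it sends $\mathrm{code}(x_n)$, passes the following action to $\mu$, and begins the next round. On tails, it stops the simulation for good. Writing $t=R(x_n)$, it then sends $z$ at all times, except for two groups of payments.

- (Main payments) At each time in $[\tau_n,\tau_{n+1})$, it gives reward $s(t)$ with probability $q_n(t)/\ell_n$.
- (Corrections) At time $\tau_{n+1}+i$, for $i\geq1$, it gives reward $s(t)$ with probability $d_i2^{-i}$, where $f_n(t)=\sum_id_i2^{-i}$ is a binary expansion.

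All these probabilities are rational, so Lemma 2 applies.

Let $\pi$ be any stochastic agent. The simulation stops in round $n$ with probability $2^{-n}$. Given that it does, $R(x_n)$ is distributed as the $n$th reward $X_n$ of $\pi^*$ in $\mu$. Put
$$r_n=2^{-n}\,\mathbb E[q_n(X_n)s(X_n)],\qquad e_n=2^{-n}\,\mathbb E[f_n(X_n)s(X_n)].$$
Then $r_n+e_n=\mathbb E[X_n]$ and $|e_n|\leq2^{-n}m$. Since $\sum_n\mathbb E[X_n]$ converges to $V^{\pi^*}_\mu$, the series $\sum_nr_n$ converges too.

At a time in $[\tau_n,\tau_{n+1})$, the expected sum of the main payments so far is $r_1+\cdots+r_{n-1}+\lambda r_n$ for some $\lambda\in[0,1]$. This tends to $\sum_nr_n$. The corrections have total expected absolute value at most $m$, so their expected partial sums tend to $\sum_ne_n$. Hence $\mu_*$ is well-behaved and $V^\pi_{\mu_*}=V^{\pi^*}_\mu$. Fullness follows from Lemma 7. ∎

Lemma 5 and Propositions 1 and 2 prove (c)⇒(a).

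#### Negative parts

From here to the end of this subsection, $S$ is finite. The idea is that a deterministic environment must finish paying a deterministic agent after finitely many steps, without knowing whether the agent will later change its behaviour. Any later adjustment has to lie in $\langle S\rangle$.

**Lemma 8 (Settlement).** Let $\nu$ be a well-behaved deterministic $S$-environment. If deterministic agents $\delta_i$ converge pointwise to a deterministic agent $\delta$, then $V^{\delta_i}_\nu-V^\delta_\nu\in\langle S\rangle$ for all large $i$.

*Proof.* By Lemma 6, $\delta$ receives no nonzero reward after some time $n$. For large $i$, the agent $\delta_i$ generates the same history as $\delta$ through time $n$. The difference of values is then the sum of the finitely many nonzero rewards that $\delta_i$ receives later. ∎

A transformation need not respect limits. The next lemma finds the limits we need by counting.

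**Lemma 9 (Condensation).** Suppose an $S$-agent $\pi_\omega$ is given for each $\omega$ in an uncountable set $\Omega_0\subseteq\mathcal A^\infty$. Then there is a nonempty $\Omega\subseteq\Omega_0$ in which every $\omega$ has an **approach**. This means a sequence $\omega^1,\omega^2,\ldots$ in $\Omega\setminus\{\omega\}$ such that $\pi_{\omega^i}\to\pi_\omega$ pointwise, and such that the first places $n_i$ at which $\omega^i$ differs from $\omega$ are strictly increasing.

*Proof.* The pairs $(\omega,\pi_\omega)$ lie in a metrizable product space with a countable base. Discard each pair that lies in a basic open set containing only countably many pairs. This discards countably many pairs. Every neighbourhood of a remaining pair contains uncountably many pairs, and so contains other remaining pairs. Each remaining pair is therefore a limit of others. Pass to a subsequence to make the $n_i$ strictly increasing. ∎

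In the destination environments below, every percept not otherwise specified is $z$.

**Proposition 3 (Sign).** For any kind $\mathscr F$, if a transformation from $\mathscr F(S)$ to $\mathscr F(T)$ reaches uncountably many blind agents, then every sign that occurs in $T$ occurs in $S$.

*Proof.* Suppose $t\in T$ is negative and $S\subseteq[0,\infty)$; the other case is symmetric. For each reached $\omega$ choose a witness $\pi_\omega$. By Lemma 9, fix some $\omega$ with an approach $(\omega^i)$.

Let $\mu$ give reward $t$ just after the first action that departs from $\omega$. Then $V^\omega_\mu=0$ and $V^{\omega^i}_\mu=t$. By Faithfulness, all the $\pi_{\omega^i}$ have the same value $v$ in $\mu_*$, and $v<V^{\pi_\omega}_{\mu_*}$.

An $n$-step value is a polynomial in finitely many action probabilities. Since the source rewards are nonnegative,
$$V^{\pi_\omega}_{\mu_*,n}=\lim_iV^{\pi_{\omega^i}}_{\mu_*,n}\leq v$$
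for every $n$. Letting $n\to\infty$ gives a contradiction. ∎

**Proposition 4 (Order).** Let $T$ be bounded and countable. Suppose a transformation from $\mathscr F^{\rm det}_{\rm det}(S)$ to $\mathscr F^{\rm det}_{\rm det}(T)$ reaches uncountably many blind agents. Then for every bounded $B\subseteq\langle T\rangle$ containing 0, there is a strictly increasing $\psi:B\to\langle S\rangle$ with $\psi(0)=0$ and $\psi(B\cap G_T)\subseteq G_S$.

*Proof.* Choose witnesses $\pi_\omega$, take $\Omega$ from Lemma 9, and fix $\omega\in\Omega$ with an approach $(\omega^i)$ and places $n_i$. Let $g_1,g_2,\ldots$ list $B$, with each element occurring infinitely often.

Define $\mu$ as follows. If the first departure from $\omega$ occurs at place $n_i$, then $\mu$ pays $g_i$. If moreover $g_i\in G_T$, then after completing this payment $\mu$ waits for an action that disagrees with $\omega^i$, and pays $-g_i$ when it first sees one. There are at most two payments, and their partial sums are uniformly bounded by Lemma 3. So $\mu$ is well-behaved, by bounded convergence.

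We have $V^\omega_\mu=0$ and $V^{\omega^i}_\mu=g_i$. By Faithfulness,
$$\psi(g_i)=V^{\pi_{\omega^i}}_{\mu_*}-V^{\pi_\omega}_{\mu_*}$$
is a well-defined, strictly increasing function on $B$, and $\psi(0)=0$. Each element of $B$ equals $g_i$ for arbitrarily large $i$, so Lemma 8 gives $\psi(B)\subseteq\langle S\rangle$.

Now let $g_i\in G_T$. Since $\omega^i\in\Omega$, it has its own approach $(\eta^j)$. For large $j$, the blind agent $\eta^j$ is paid $g_i$ and later $-g_i$, so it ties with $\omega$ in $\mu$. By Faithfulness and Lemma 8, for large $j$,
$$-\psi(g_i)=V^{\pi_{\eta^j}}_{\mu_*}-V^{\pi_{\omega^i}}_{\mu_*}\in\langle S\rangle.$$
Hence $\psi(g_i)\in G_S$. ∎

**Proposition 5 (Arithmetic).** Let $T$ be bounded and countable. If a transformation from $\mathscr F^{\rm rnd}_{\rm det}(S)$ to $\mathscr F^{\rm rnd}_{\rm det}(T)$ reaches uncountably many blind agents, then $cT\subseteq\langle S\rangle$ for some $c>0$.

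*Proof.* Write $T'=T\setminus\{0\}$ and fix $\hat t\in T'$.

(Step 1: deterministic witnesses.) Let $D_\omega(\rho)$ be the probability that the destination agent $\rho$, fed only $z$, ever departs from $\omega$. The environment $\theta$ that gives reward $\hat t$ just after the first departure has $V^\rho_\theta=\hat tD_\omega(\rho)$.

If $\omega$ is reached, some $\pi$ has $D_\omega(\pi^*)=0$. By Faithfulness, $\pi$ minimizes the value in $\theta_*$ among all source agents if $\hat t>0$, and maximizes it if $\hat t<0$. By Lemma 6, that value is an average of values of blind source agents. So some blind source agent $\delta_\omega$ attains it. By Faithfulness again, $D_\omega(\delta_\omega^*)=0$.

(Step 2: a price for each reward.) Apply Lemma 9 to the agents $\delta_\omega$, and fix $\omega$ with an approach $(\omega^i)$ and places $n_i$. Let $t_1,t_2,\ldots$ list $T'$, with each element occurring infinitely often. For $U\subseteq T'$, let $P_U(\rho)$ be the probability that $\rho$, fed only $z$, first departs from $\omega$ at a place $n_i$ with $t_i\in U$.

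Let $\mu$ give reward $t_i$ just after a first departure at $n_i$. Let $\mu_U$ give reward $\hat t$ just after such a departure, provided $t_i\in U$. These environments give at most one nonzero reward, of bounded size, so they are well-behaved. Their values are
$$V^\rho_\mu=\sum_{t\in T'}t\,P_{\{t\}}(\rho),\qquad V^\rho_{\mu_U}=\hat t\,P_U(\rho).$$

Put $\delta_0=\delta_\omega$. For each $t\in T'$, use Lemma 8 to choose $\delta_t=\delta_{\omega^i}$ with $t_i=t$ and with $i$ so large that
$$v_t:=V^{\delta_t}_{\mu_*}-V^{\delta_0}_{\mu_*}\in\langle S\rangle.$$
By Step 1, for every $t\in T$, the probability $P_U(\delta_t^*)$ is 1 if $t\in U$ and 0 otherwise. In particular $V^{\delta_t^*}_\mu=t$, so Faithfulness gives $v_t/t>0$ for $t\in T'$. It remains to show that $v_t/t$ does not depend on $t$.

(Step 3: the prices are proportional.) Fix distinct $t,u\in T'$. For rationals $\alpha,\beta\geq0$ with $\alpha+\beta\leq1$, let $\sigma_{\alpha\beta}$ be the mixture of $\delta_t,\delta_u,\delta_0$ with weights $\alpha,\beta,1-\alpha-\beta$.

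The agents $\delta_u$ and $\delta_0$ tie in $(\mu_{\{t\}})_*$, so the value of $\sigma_{\alpha\beta}$ there depends only on $\alpha$. By Faithfulness, $P_{\{t\}}(\sigma^*_{\alpha\beta})$ depends only on $\alpha$. Arguing likewise for $\{u\}$ and $\{t,u\}$, we obtain functions $f_1,f_2,f_3$ on $\mathbb Q\cap[0,1]$ with
$$P_{\{t\}}(\sigma^*_{\alpha\beta})=f_1(\alpha),\qquad P_{\{u\}}(\sigma^*_{\alpha\beta})=f_2(\beta),\qquad P_{\{t,u\}}(\sigma^*_{\alpha\beta})=f_3(\alpha+\beta).$$
For $U=T'\setminus\{t,u\}$, all three agents tie in $(\mu_U)_*$, so $P_U(\sigma^*_{\alpha\beta})=0$.

Since $P_{\{t,u\}}=P_{\{t\}}+P_{\{u\}}$, we have Pexider's equation [2],
$$f_3(\alpha+\beta)=f_1(\alpha)+f_2(\beta),$$
with $f_1(0)=f_2(0)=0$ and $f_1(1)=1$. Setting $\beta=0$ and then $\alpha=0$ shows that $f_1=f_3=f_2$. This common function is additive on $\mathbb Q\cap[0,1]$ and fixes 1, so it is the identity. Therefore
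$$V^{\sigma^*_{\alpha\beta}}_\mu=\alpha t+\beta u,\qquad V^{\sigma_{\alpha\beta}}_{\mu_*}=V^{\delta_0}_{\mu_*}+\alpha v_t+\beta v_u.$$

Every sufficiently small vector in $\mathbb Q^2$ is a difference of two admissible pairs $(\alpha,\beta)$. So by Faithfulness, the nonzero linear forms with coefficients $(t,u)$ and $(v_t,v_u)$ have the same sign throughout $\mathbb Q^2$. If they were not positive multiples of each other, they would have opposite signs on a nonempty open set. Hence $v_t/t=v_u/u$.

Let $c>0$ be the common ratio. Then $ct=v_t\in\langle S\rangle$ for all $t\in T'$. ∎

For stochastic environments, (b)⇒(c) is Proposition 3. For $\mathscr F^{\rm rnd}_{\rm det}$ it is Proposition 5. For $\mathscr F^{\rm det}_{\rm det}$, Proposition 3 transfers (P1) and (P2) from $T$ to $S$, and Proposition 4 transfers the rest as follows.

- (P3) Take $B=\{0,g\}$ with $0\ne g\in G_T$. Then $0\neq\psi(g)\in G_S$.
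- (P4) Take $B=\langle T\rangle\cap[0,g]$ with $0<g\in\langle T\rangle$. Then $\langle S\rangle\cap[0,\psi(g)]$ is infinite, so $\langle S\rangle$ is dense by Lemma 4.
- (P5) Take $B=G_T\cap[0,g]$ with $0<g\in G_T$. Then $G_S\cap[0,\psi(g)]$ is infinite, so $G_S$ is dense.

This completes the proof of Theorem 1. ∎

### 4.2 Consequences of Theorem 1

With stochastic environments, every finite reward set is equivalent to exactly one of $\{0,1\}$, $\{0,-1\}$ and $\{0,\pm1\}$. The first two are incomparable. Negating rewards, as in [4], does match their agents one-to-one, but it reverses rankings.

For $\mathscr F^{\rm det}_{\rm det}$, the classes are the six rows of Table 1, ordered by inclusion of profiles. In particular, $\{0,1,-1\}$ and $\{0,1,-\sqrt2\}$ are incomparable. The first can undo a reward exactly, while the second has dense totals.

The remaining kind has a much richer order.

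**Corollary 1.** The following hold for stochastic agents and deterministic environments.

1. For positive irrationals $\alpha,\beta$, the set $\{0,1,\alpha\}$ covers $\{0,1,\beta\}$ iff $\beta=\dfrac{k+l\alpha}{m+n\alpha}$ for some $k,l,m,n\in\mathbb N$.
2. $\{0,1,\sqrt2\}$ is equivalent to $\{0,1,1+\sqrt2\}$. It covers $\{0,1,2+\sqrt2\}$ but is not covered by it.
3. There are continuum many pairwise incomparable three-element reward sets.
4. Every finite partial order embeds in the covering order on finite reward sets, and no finite reward set covers all the others.

*Proof.* (1) The criterion says that $c=m+n\alpha$ and $c\beta=k+l\alpha$ for some $c>0$.

(2) By (1), $\{0,1,\sqrt2\}$ covers both other sets. For $\alpha=1+\sqrt2$ we have $\sqrt2=(1+\alpha)/\alpha$, which gives the equivalence. For $\alpha=2+\sqrt2$, suppose $\sqrt2=(k+l\alpha)/(m+n\alpha)$, and apply the automorphism $\sqrt2\mapsto-\sqrt2$ of $\mathbb Q(\sqrt2)$. The left side becomes negative. The right side stays nonnegative, since $2-\sqrt2>0$.

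(3) Apply (1) to continuum many algebraically independent positive reals.

(4) Take algebraically independent positive reals $\xi_0,\ldots,\xi_n$. For $I\subseteq\{1,\ldots,n\}$, let $S_I=\{0,1,\xi_0\}\cup\{\xi_i:i\in I\}$. If $cS_I\subseteq\langle S_J\rangle$ with $c>0$, then $c$ and $c\xi_0$ are both integer polynomials of degree at most one in the $\xi_i$. So $c$ is an integer, and $I\subseteq J$ follows. Together with Lemma 1, this shows that $S_J$ covers $S_I$ iff $I\subseteq J$. Every finite partial order embeds in a finite power set.

Finally, if $S$ covers $T$, then the $\mathbb Q$-span of $T$ has dimension at most that of $S$. ∎

We return to the five reward sets named in [5]. Write $\equiv$ for equivalence, $T\preceq S$ if $S$ covers $T$, and $T\prec S$ if in addition $T$ does not cover $S$.

**Corollary 2.** For each of the four kinds,
$$\{0,1\}\equiv\mathbb N\ \prec\ \{-1,0,1\}\equiv\mathbb Z\ \preceq\ \mathbb Q\ \prec\ \mathbb R.$$
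Moreover, $\mathbb Z\equiv\mathbb Q$ iff the environments are stochastic.

*Proof.* Propositions 1 and 2 show that $\{0,1\}$ covers $\mathbb N$ and that $\{-1,0,1\}$ covers $\mathbb Z$. Lemma 1 gives the other coverings in the display. By Theorem 1, $\{0,1\}$ does not cover $\{-1,0,1\}$. There are $2^{\aleph_0}$ agents over $\mathbb Q$ and $2^{2^{\aleph_0}}$ over $\mathbb R$, so $\mathbb Q$ does not cover $\mathbb R$.

With stochastic environments, $\mathbb Z$ covers $\mathbb Q$ by Proposition 2. If it did so with deterministic environments, then $\{-1,0,1\}$ would cover $T=\mathbb Q\cap[0,1]$. Proposition 4 (with $B=T$) or Proposition 5 would then give a strictly increasing map from $T$ to $\mathbb Z$. This is impossible, since only finitely many integers lie between the images of 0 and 1. ∎

## 5 Summary and conclusion

We asked when one finite reward set can replace another in the four undiscounted frameworks of [5]. Theorem 1 shows that there are only two possibilities. Either an explicit simulation accounts for every destination agent, or every transformation misses all but countably many blind agents. The dividing line depends on signs when environments are stochastic, on five properties of the reward monoid when agents and environments are deterministic, and on scaled inclusion of reward monoids when only agents are stochastic.

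The choice of rewards and the choice of where to allow randomness therefore interact. For example, integer and rational rewards are equivalent with stochastic environments and inequivalent with deterministic ones (Corollary 2).

Our simulations use two zero-reward percepts to encode information, and they rely on delay being free, so they do not address discounted rewards. Our lower bounds use uncountably many agents, so they do not address frameworks in which all agents must be computable. We also leave open the classification of arbitrary infinite reward sets.
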